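# Slow Neurons and the Attractor Capacity of Sparse Inhibitory Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent networks trained for working memory develop a sparse inhibitory core with diverse synaptic timescales. Timescales do not move the equilibria of such a network. We ask whether they can nevertheless change the order of magnitude of its memory capacity. We consider $N$ sigmoidal neurons on a directed Erdős–Rényi graph of fixed mean degree $k>1$. Bounded weights and biases are trained to a fixed precision, and synapses carry small frozen random offsets. The capacity is the logarithm of the offset-averaged number of stable equilibria, maximized over training. For timescales $\tau_i\ge1$, we prove that it is at most a constant times $\sum_i\log(1+\tau_i/\log N)$, and that it has order $N/\log N$ when the timescales are comparable. If the activation function saturates exactly, *one* exponentially slow neuron raises the capacity to order $N$, in a purely inhibitory network and for every value of the offsets. A subexponentially slow neuron cannot do so. For the logistic activation, we obtain capacity of order $N$ with a timescale range $e^{O(N^2)}$ and a small fraction of excitatory neurons chosen by training.

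## I. Introduction

A recurrent network can remember its past by resting in one of several stable states [1]. The logarithm of the number of these states bounds the information it can hold. With reciprocal connections this logarithm is easily made proportional to the number of neurons, since two neurons inhibiting each other already store a bit. A sparse random *directed* network has almost no short loops, and it is much less clear what training can achieve on such a wiring.

Networks of this kind appear in a recent model of working memory. Training with noise produces slow, heterogeneous inhibition, and the task is solved by hopping between discrete attractors [2]. Chotibut, Evnin and Horinouchi [3] found that the trained networks consist of a sparse inhibitory core, well described by an Erdős–Rényi graph, which drives an excitatory periphery. They derived the spectral edge of a corresponding ensemble of Jacobians, and listed the memory capacity of this motif as an open problem.

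Concretely, the core evolves according to

$$
\tau_i\dot x_i=-x_i+\sum_jW_{ij}\,\sigma(x_j)+\text{constant input},
$$

and its Jacobian at an equilibrium is

$$
J=\mathcal T^{-1}(-I+W\mathcal H),\qquad \mathcal T=\mathrm{diag}(\tau_i),\quad \mathcal H=\mathrm{diag}\big(\sigma'(x_i)\big). \tag{1}
$$

There are two reasons to expect that timescales are irrelevant to capacity. They are absent from the equilibrium equations. They also drop out of the edge condition of [3] at the origin of the spectral plane, where the edge reaches the stability boundary. Our question is whether this expectation is right: *can slow neurons increase the number of memories that a given sparse wiring can be trained to hold?*

Earlier work addresses neighboring questions. The classical capacity calculations concern prescribed random patterns [4,5]. Kac–Rice calculations count equilibria, and stable equilibria, of densely coupled systems with random couplings [6–10]. Fixed points of sparse random Boolean networks are counted in [11]. Optimization over all networks on a given wiring has been studied for Boolean units. There the capacity lies between the maximal number of disjoint cycles and the minimal size of a feedback vertex set [12,13], and the absence of short cycles does not by itself make it small [14]. Timescales play no part in those bounds. Stabilization of one given matrix by widely separated rates goes back to Fisher and Fuller [15,16].

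In this work we show that timescales do change the order of the capacity. We use bounded weights trained to finite precision, and average the number of attractors over small synaptic offsets. With comparable timescales the capacity is then of order $N/\log N$, and a collection of bistable rings is optimal up to a constant factor. With sufficiently separated timescales it is of order $N$. When the activation function saturates exactly, it suffices to make one neuron exponentially slow. The extra memories are encoded in the *route* taken by one long negative feedback loop through the network. All routes pass through the slow neuron, which stabilizes all of them at once.

*Outline.* Section II defines the capacity and states the results. Section III proves the upper bound. Section IV constructs networks with many attractors. Section V discusses limitations and open problems. The appendices contain the random graph estimates.

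## II. From a trained inhibitory core to a counting problem

### A. Wiring, training and capacity

A periphery that sends no feedback changes neither the number of equilibria nor their stability, so we let $N$ denote the size of the core. Its wiring $G$ contains each synapse $j\to i$ independently with probability $k/N$, where $k>1$ is fixed. "With high probability" (whp) refers to the wiring, as $N\to\infty$.

The activation $\sigma$ is a $C^1$ function rising from $0$ at $-\infty$ to $1$ at $+\infty$, with

$$
\sigma(0)=\tfrac12,\qquad \sigma'(0)=\tfrac14,\qquad 0\le\sigma'(x)\le C_\sigma e^{-|x|},
$$

and with $\sigma'>0$ wherever $0<\sigma<1$. The logistic function used in [2,3] qualifies. We call $\sigma$ *hard* if it saturates exactly, that is, if $\sigma'$ has compact support.

The dynamics is

$$
\tau_i\dot x_i=-x_i+b_i+\sum_{j\to i}W_{ij}\big[\sigma(x_j)+\xi_{ij}\big], \tag{2}
$$

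with the following ingredients.

1. **Trained parameters.** A *design* is any choice of $W_{ij},b_i\in\delta\mathbb Z\cap[-w,w]$, made with full knowledge of $G$. The precision $\delta$ is a negative power of two. Weights may vanish or have either sign.
2. **Synaptic offsets.** The $\xi_{ij}$ are independent, uniform on $[-\delta,\delta]$, constant in time, and unknown to training.
3. **Timescales.** These are arbitrary numbers $\tau_i\ge1$.

The grid and the offsets are our additions to the model of [3]. They express that synapses cannot be tuned exactly.

Let $\mathcal N(W,b,\xi,\tau)$ be the number of *stable* equilibria of (2), meaning those at which all eigenvalues of (1) have negative real part. The capacity of $G$ is

$$
\mathcal C(\tau)=\log_2\,\max_{W,b}\ \mathbb E_\xi\,\mathcal N(W,b,\xi,\tau).
$$

Positive constants $c,C$ may depend on $k,\sigma,w,\delta$, but not on $N$ or $\tau$.

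### B. Capacity as a function of the timescales

The theorems below hold for any fixed $w\ge w_0$ and $\delta\le\delta_0$, where $w_0,\delta_0$ depend only on $k$ and $\sigma$. Define the *total slowness*

$$
\mathcal S(\tau)=\sum_{i=1}^N\log\Big(1+\frac{\tau_i}{\log N}\Big).
$$

**Theorem 1 (slowness bounds capacity).** *Whp, simultaneously for all $\tau\in[1,\infty)^N$,*

$$
c\,\frac N{\log N}\ \le\ \mathcal C(\tau)\ \le\ C\min\{N,\ \mathcal S(\tau)\}. \tag{3}
$$

*The lower bound is attained by a purely inhibitory design, for every value of the offsets.*

If all timescales lie in a fixed interval $[1,R]$, then $\mathcal S\le RN/\log N$, so the capacity has order exactly $N/\log N$. The range of 25–125 ms in [3] corresponds to $R=5$.

**Theorem 2 (one slow neuron).** *(a) Let $\sigma$ be hard. Whp there are a purely inhibitory design and a neuron $i_*$ such that, for every value of the offsets and every $R\ge 1$, the network has at least $2^{cN}$ stable equilibria whenever*

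$$
\tau_i\in[1,R]\quad(i\ne i_*),\qquad \tau_{i_*}\ge R\,e^{CN}.
$$

*(b) For general $\sigma$, the same holds if weights and biases up to $CN\log N$ are allowed and $\tau_{i_*}\ge R\,e^{CN\log N}$.*

For fixed $R$ and one exceptional neuron, (3) gives $\mathcal C=O(N/\log N+\log\tau_{i_*})$. The exponential timescale in (a) is therefore necessary for an extensive capacity, up to the constant in the exponent.

Part (b) leaves the class of bounded weights. The next result stays within it, and covers the logistic function.

**Theorem 3 (a hierarchy of timescales).** *For general $\sigma$, whp there is $\tau\in[1,e^{CN^2}]^N$ with $\mathcal C(\tau)\ge cN$. The design achieving this obeys Dale's law, and fewer than $1\%$ of the neurons, chosen by training, are excitatory.*

Theorem 3 concerns the average over offsets that defines $\mathcal C$. We do not claim that this average is typical.

*Analytic strategy.* The mean number of stable equilibria is an integral of a Jacobian determinant. We bound the determinant using stability and the scarcity of short cycles. We bound the remaining integral, for all designs at once, using about $\log N$ replicas. For Theorems 2 and 3, we show that the wiring has far more long cycles than there are settings of the biases needed to activate them. One setting must then activate exponentially many.

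## III. Counting stable equilibria

### A. Kac–Rice representation

List the incoming synapses of each neuron in a random order, and call these positions *slots*. Let $E$ be the number of slots and $j(e)$ the presynaptic neuron of slot $e$. We view a design as an assignment of weights $W_e$ to slots and of biases to neurons. For $y\in\mathbb R^E$ put

$$
x_i(y)=b_i+\sum_{e\text{ slot of }i}W_ey_e,\qquad \Phi_e(y)=y_e-\sigma\big(x_{j(e)}(y)\big).
$$

The map $y\mapsto x(y)$ is a bijection from the solutions of $\Phi(y)=\xi$ to the equilibria of (2). The identity $\det(I-XY)=\det(I-YX)$ gives $\det D\Phi=\det(I-W\mathcal H)$, which is positive when (1) is stable.

We use the area formula [17]: for a $C^1$ map $\Phi$ between Euclidean spaces of equal dimension, a measurable set $\Omega$ and a measurable $f\ge0$,

$$
\int f(\xi)\,\#\{y\in\Omega:\Phi(y)=\xi\}\,d\xi=\int_\Omega f(\Phi(y))\,|\det D\Phi(y)|\,dy. \tag{4}
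$$

With $p$ the uniform density on $[-\delta,\delta]$, it yields

$$
\mathbb E_\xi\,\mathcal N\le Z\cdot\sup_{x:\ J\text{ stable}}\det(I-W\mathcal H),\qquad Z=\int\prod_ep\big(\Phi_e(y)\big)\,dy. \tag{5}
$$

The volume $Z$ does not involve the timescales.

### B. Stability bounds the Jacobian determinant

Stability has also been used to bound the Kac–Rice determinant in dense models [10]. The bound we need is deterministic. Write $|B|$ for the entrywise absolute value of a matrix $B$.

**Lemma 1.** *Let $B$ be real and let $J=\mathcal T^{-1}(B-I)$ be stable, with all $\tau_i\ge1$. For every $t>0$,*

$$
\log\det(I-B)\le3\sum_i\log\Big(1+\frac{\tau_i}t\Big)+\sum_{m\ge1}\frac{t^m}{m!}\operatorname{Tr}|B|^m. \tag{6}
$$

*Proof.* For $\Re\lambda>0$, Frullani's formula gives $\log|\lambda|=\int_0^\infty(e^{-u}-\Re e^{-u\lambda})\,du/u$. Apply it to the eigenvalues of $-J$ and of $\mathcal T^{-1}$ and subtract:

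$$
\log\det(I-B)=\int_0^\infty\Delta(u)\,\frac{du}u,\qquad \Delta(u)=\operatorname{Tr}e^{-u\mathcal T^{-1}}-\operatorname{Tr}e^{uJ}.
$$

Let $\psi(u)=(2t-u)/t^2$ for $u\le t$ and $\psi(u)=1/u$ for $u\ge t$. We split $1/u$ into $\psi$ and $1/u-\psi$.

*The part containing $\psi$.* For $a>0$, the function $e^{-au}\psi(u)$ is positive, decreasing, convex and integrable. By Pólya's criterion its cosine transform is nonnegative. Since $J$ is stable, summing over its eigenvalues gives $\int_0^\infty\psi(u)\operatorname{Tr}e^{uJ}du\ge0$, so this term may be dropped. For the other term, use $\psi(u)\le3/(u+t)$. Integration by parts and Jensen's inequality give

$$
\int_0^\infty\frac{e^{-u/\tau}}{u+t}\,du=\int_0^\infty\log\Big(1+\frac ut\Big)e^{-u/\tau}\frac{du}\tau\le\log\Big(1+\frac\tau t\Big).
$$

This produces the first sum in (6).

*The remaining part.* The function $1/u-\psi(u)$ lies between $0$ and $1/u$, and vanishes for $u\ge t$. Expand $e^{uJ}$ in a Dyson series around $-\mathcal T^{-1}$. All diagonal factors have entries in $[0,1]$, so $|\Delta(u)|\le\sum_{m\ge1}u^m\operatorname{Tr}|B|^m/m!$. Integration over $(0,t)$ against $du/u$ gives at most the second sum. ∎

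Let $A$ be the adjacency matrix of $G$, $\rho(A)$ its spectral radius, and $m_1=\lfloor\log N/(4\log4k)\rfloor$. Appendix A shows that whp

$$
\rho(A)\le24k,\qquad \operatorname{Tr}A^m\le N^{1/3}\quad(1\le m\le m_1). \tag{7}
$$

For every design and every state, $|W\mathcal H|\le wC_\sigma A$ entrywise. Choose $t=m_1/(48\,e\,k\,wC_\sigma)$. Using $\operatorname{Tr}A^m\le N(24k)^m$ and $m!\ge(m/e)^m$ for $m>m_1$, the second sum in (6) is at most

$$
N^{1/3}e^{m_1}+N\sum_{m>m_1}2^{-m}=O(N^{1-c}).
$$

Now $t\ge c\log N$, $\log(1+Cx)\le C\log(1+x)$ for $C\ge1$, and $\mathcal S(\tau)\ge N/(2\log N)$. Hence, on the event (7), for all designs, states and timescales,

$$
J\text{ stable}\quad\Longrightarrow\quad\log\det(I-W\mathcal H)\le C\,\mathcal S(\tau). \tag{8}
$$

### C. Replicas and the average over the wiring

Training selects one of exponentially many designs, so the mean of $Z$ is not enough. We estimate a moment of order $\log N$. The idea is to replace the population of presynaptic neurons by a small sample, in the spirit of Maurey's empirical method. Outside the sample, the network becomes feedforward.

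**Lemma 2.** *Whp, $Z\le e^{CN/\log N}$ for every design.*

*Proof.* Whp $E\le2kN$ and all in-degrees are at most $\log N$. Condition on in-degrees with these properties. The set of designs is then fixed and has at most $e^{CN}$ elements. Fix one of them.

The sources $j(e)$ of the slots of each neuron are drawn uniformly without replacement. Their joint law has density at most $2^E$ relative to independent uniform sources. We therefore work with independent sources.

Set $L_0=1+1/(2\delta)$, $M=\lfloor\log N/(3\log L_0)\rfloor$ and $L=L_0^M\le N^{1/3}$. For replicas $Y=(y^1,\dots,y^M)$, write $Y_e=(y_e^1,\dots,y_e^M)$ and

$$
P_j(z\mid Y)=\prod_{\mu=1}^Mp\big(z^\mu-\sigma(x_j(y^\mu))\big),\qquad z\in\mathbb R^M.
$$

This is a probability density in $z$. It depends on $Y$ only through the slots of neuron $j$. It is bounded by $L\pi(z)$, where $\pi$ is the uniform density on $[-\delta,1+\delta]^M$. Averaging over the sources gives

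$$
\mathbb E Z^M=\int\prod_e\bar P(Y_e\mid Y)\,dY,\qquad \bar P=\frac1N\sum_jP_j.
$$

Let $S$ be a list of $\lceil N^{3/4}\rceil$ independent uniform neurons, and let $P_S$ be the average of $P_j$ over this list. For fixed $Y$ and $e$, Hoeffding's inequality [18] shows that

$$
\bar P(Y_e\mid Y)\le P_S(Y_e\mid Y)+\pi(Y_e)
$$

except with probability $\exp(-2N^{3/4}/L^2)\le\exp(-2N^{1/12})$. For large $N$ the inequality thus holds for all $e$ with probability at least $1/2$. Consequently

$$
\mathbb E Z^M\le2\,\mathbb E_S\int\prod_e\big[P_S(Y_e\mid Y)+\pi(Y_e)\big]\,dY.
$$

Fix $S$. If $e$ is not a slot of a neuron in $S$, then $Y_e$ occurs only in its own factor, which integrates to $2$. Each remaining factor is at most $2L\pi(Y_e)$, and there are at most $\lceil N^{3/4}\rceil\log N$ of them. Hence

$$
\mathbb E Z^M\le2^{E+1}L^{\lceil N^{3/4}\rceil\log N}\le e^{CN}.
$$

Restore the factor $2^E$, apply Markov's inequality, and sum over designs. For a sufficiently large constant $C'$, the probability that some design has $Z>e^{C'N/M}$ tends to zero. ∎

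### D. Summary

Inserting (8) and Lemma 2 into (5) gives $\mathcal C(\tau)\le C\mathcal S(\tau)$. Hadamard's inequality gives $|\det(I-W\mathcal H)|\le e^{wC_\sigma E}$, and hence also $\mathcal C(\tau)\le CN$. This proves the upper bound in Theorem 1.

## IV. Networks with many attractors

### A. Hubs and wires

We first extract from $G$ a network of large effective degree. A *hub* is a directed path of $4q+1$ neurons. Its *entrances* are the positions $1,3,\dots,2q-1$, and its *center* is the position $2q+1$. Its *exits* are either the $q$ even positions or the $q$ odd positions after the center, with the same convention for all hubs. A *wire* from hub $u$ to hub $v$ is a neuron outside all hubs that receives a synapse from an exit of $u$ and sends one to an entrance of $v$.

Write $D(n,\wp)$ for the loopless random digraph on $n$ vertices with edge probability $\wp$. The next two lemmas are proved in Appendix B.

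**Lemma 3.** *For each fixed $d$ there are $q\ge25$ and $c>0$ with the following property, under either convention for exits. One can couple $G$ with $\Gamma\sim D(n_0,d/n_0)$, where $n_0\ge cN$, so that whp $G$ contains disjoint hubs indexed by the vertices of $\Gamma$, and a separate wire for each edge of $\Gamma$.*

**Lemma 4.** *Whp, every set of at least $n_0/2$ vertices of $D(n_0,256/n_0)$ contains a directed cycle of length at most $2\log_2n_0+3$, and a directed cycle of odd length at least $n_0/4$.*

A cycle of $\Gamma$ lifts to a cycle of $G$ passing through the centers of its hubs. Each hub, together with the following wire, contributes an even number of neurons if the exits are odd, and an odd number if the exits are even. In the designs below, all unspecified weights and biases are zero.

### B. Bistable rings

Take $d=256$ and odd exits. Removing short cycles one at a time by Lemma 4, we find $cN/\log N$ disjoint cycles of $\Gamma$. They lift to disjoint cycles of even length in $G$.

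On these cycles use weights $-2g$ and biases $g$. Here $g$ is an integer so large that $|x|\ge g/2$ implies $2g\sigma'(x)\le1/2$ and $\min\{\sigma(x),1-\sigma(x)\}\le1/8$. For $\delta\le1/8$, the map $x\mapsto g-2g[\sigma(x)+\xi]$ sends each of the half-lines $x\ge g/2$ and $x\le-g/2$ contractively into the other. Every ring therefore has two equilibria with alternating signs.

At these equilibria, each row of $J$ has a negative and strictly dominant diagonal entry. They are stable for all $\tau$ by Gershgorin's theorem. The rings are uncoupled, which proves the lower bound in Theorem 1.

### C. Exponentially many routes with a common background

From now on take $d=2^{44}$ and even exits. Each wire $e$ will act as a switch with threshold

$$
\theta_e\in\Big\{\frac38+\frac j{8d}:\ j=1,\dots,2d\Big\}\subset\Big[\frac38,\frac58\Big].
$$

Wires leaving the same hub will have distinct thresholds.

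For a set $V$ of hubs, call a Hamilton cycle $Q$ of $\Gamma[V]$ a *route*. Let $e^+(v)$ and $e^-(v)$ be its wires leaving and entering $v$. Call the other wires of $\Gamma[V]$ *idle*. If hub $u$ sits at the threshold of $e^+(u)$, its idle wires with lower thresholds are switched on and the others are off. Hub $v$ then receives the *background*

$$
m_v(Q)=\#\{\text{idle wires }e=(u\to v):\ \theta_e<\theta_{e^+(u)}\}.
$$

A bias can cancel this background for all routes that share it.

**Lemma 5.** *Whp there are a set $V$ of odd size $n\ge n_0/4$, with all in- and out-degrees at most $2d$, a choice of thresholds, and a family $\mathcal Q$ of at least $32^n/4$ routes with the same background vector $(m_v)_{v\in V}$.*

*Proof. Step 1: Count the routes.* Let $U$ be the set of hubs whose in- and out-degrees are at most $2d$. Each degree exceeds $2d$ with probability at most $1/d$. The in-degrees are independent, and so are the out-degrees. Hence $|U|\ge n_0/2$ whp.

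Retain each edge of $\Gamma$ with probability $256/d$. The result is distributed as $D(n_0,256/n_0)$. By Lemma 4, whp $\Gamma$ is such that, with conditional probability at least $1/2$, an odd cycle of length at least $n_0/4$ survives inside $U$. If $H(V)$ denotes the number of routes on $V$, it follows that

$$
\sum_{V\subseteq U,\ |V|\ge n_0/4\text{ odd}}H(V)\,(256/d)^{|V|}\ge\tfrac12.
$$

There are at most $2^{n_0}$ terms. Since $2^{n_0}\le16^{|V|}$, some $V$, of size $n$, has $H(V)\ge\frac12(d/2^{12})^n$.

*Step 2: Count the backgrounds.* Assign distinct thresholds uniformly at random, independently at each hub. For a fixed route, the idle wires entering $v$ come from different hubs. Thus $m_v(Q)$ is a sum of at most $2d$ independent fair bits, and its mean $\mu_v$ does not depend on $Q$. By Markov's inequality,

$$
\sum_v|m_v(Q)-\mu_v|\le2n\sqrt d \tag{9}
$$

with probability at least $1/2$. Fix thresholds for which at least half of the routes satisfy (9). The number of integer vectors satisfying (9) is at most

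$$
e^{2n}\prod_v\sum_{j\in\mathbb Z}e^{-|j-\mu_v|/\sqrt d}\le(4e^2\sqrt d)^n\le(32\sqrt d)^n.
$$

One of them is shared by at least $\frac14(\sqrt d/2^{17})^n=32^n/4$ routes. ∎

### D. Reduced equilibrium equations

Keep only the hubs and wires of $\Gamma[V]$. The design depends on a small power of two $\varepsilon$, a large integer $g$, signs $\eta_v=\pm1$ and numbers $\beta_v^0$.

- Along each hub, every neuron other than the first and the center has bias $2$ and receives weight $-4$ from its predecessor.
- The center of hub $v$ has bias $2\eta_v+\varepsilon\beta_v^0$ and receives weight $-4\eta_v$ from its predecessor.
- Wire $e$ has bias $2g/\varepsilon-g\theta_e$, receives weight $-4g/\varepsilon$ from its exit, and sends weight $-\varepsilon$ to its entrance.

All neurons are inhibitory except the predecessors of centers with $\eta_v=-1$. Each of those has a single outgoing weight, and they number at most $N/(4q+1)<N/100$.

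Every cycle of this network passes through a center. The equilibrium values of all other neurons are therefore determined by the potentials of the centers, which we write as $\varepsilon s_v$. With $r_e$ the rate of wire $e$, the equilibrium equations become

$$
s_v=\beta_v-\eta_vF_v,\qquad r_e(s_u)=\sigma\big(g[P_e(s_u)-\theta_e]\big)\quad\text{for }e=(u\to v). \tag{10}
$$

Here $F_v=[4\sigma(x_{2q})-2]/\varepsilon$ is evaluated at position $2q$ of hub $v$, and is a function of the rates of the wires entering $v$. Likewise $P_e=[2-4\sigma(x_{\rm exit})-4\xi]/\varepsilon$ is a function of $s_u$, with $\xi$ the offset of the synapse onto the wire. Finally,

$$
\beta_v=\beta_v^0-4\eta_v\xi_v/\varepsilon, \tag{11}
$$

where $\xi_v$ is the offset of the synapse onto the center. The functions $F_v$ and $P_e$ do not depend on $g$, $\eta$, $\beta^0$ or the $\xi_v$.

As $\varepsilon\to0$, the map $u\mapsto[2-4\sigma(\varepsilon u)]/\varepsilon$ tends to $u\mapsto-u$ in $C^1$ on bounded sets. Without offsets, the parities of entrances and exits then give $F_v\to\sum_er_e$ and $P_e(s)\to s$. Only finitely many hub shapes occur, since $q$ and $d$ are fixed. Put $\kappa=1/(100d)$. We can choose $\varepsilon$, and then $\delta_0$, so that for all offsets and all $r_e,s\in[0,1]$,

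$$
\Big|F_v-\sum_er_e\Big|,\quad\Big|\frac{\partial F_v}{\partial r_e}-1\Big|,\quad|P_e(s)-s|,\quad|P_e'(s)-1|,\quad|\beta_v-\beta^0_v|\ \le\ \kappa.
$$

For small enough $\delta_0$, all the parameters lie on the grid $\delta\mathbb Z$ provided that $\varepsilon\beta^0_v$ does.

Let $I_e=\{s\in[0,1]:1/8\le r_e(s)\le7/8\}$. For $g$ above a constant, $I_e$ is an interval within $2\kappa$ of $\theta_e$. The function $r_e$ maps it onto $[1/8,7/8]$, with $r_e'\ge cg$. Associate to each $Q\in\mathcal Q$ the box

$$
\Omega_Q=\prod_{v\in V}I_{e^+(v)}.
$$

Thresholds at one hub are at least $1/(8d)$ apart, so different routes have disjoint boxes.

On $\Omega_Q$, every idle wire has $|P_e-\theta_e|\ge1/(8d)-3\kappa\ge1/(16d)$. Its gain, and the distance of its rate from the appropriate value $0$ or $1$, are therefore at most

$$
\ell_g=C_\sigma e^{-g/(16d)}. \tag{12}
$$

For hard $\sigma$ they vanish once $g$ exceeds a constant. In all cases, for $g$ above a constant,

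$$
|F_v-m_v-r_{e^-(v)}|\le2\kappa\qquad\text{on }\Omega_Q. \tag{13}
$$

### E. One slow neuron: proof of Theorem 2

Take $\eta_v=1$ and $\beta^0_v=m_v+1$ for all $v$. The design is purely inhibitory. Let $i_*$ be any center.

*Every route carries an equilibrium.* By (13), on $\Omega_Q$ the residual $\beta_v-F_v-s_v$ is within $5\kappa$ of $1-r_{e^-(v)}-\theta_{e^+(v)}$. It is positive on the face $r_{e^-(v)}=1/8$ and negative on the opposite face $r_{e^-(v)}=7/8$. These faces belong to the coordinate of the predecessor of $v$ on $Q$, so each coordinate is used exactly once.

The Poincaré–Miranda theorem states that $n$ continuous functions on an $n$-dimensional box, each taking opposite signs on its own pair of opposite faces, have a common zero. So $\Omega_Q$ contains a solution of (10).

*All these equilibria are stable.* Let $B=W\mathcal H$ at one of them. Stability is equivalent to the absence of zeros in $\Re z\ge0$ of

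$$
f(z)=\det\big[I-(I+z\mathcal T)^{-1}B\big].
$$

Obtain $B_0$ from $B$ by setting the gains of the idle wires to zero, and define $f_0$ accordingly. The only cycle that remains is the lift $\widehat Q$ of $Q$. It contains $i_*$. Its length is odd, because $n$ is odd and each hub with its wire contributes an odd number of neurons. All its weights are negative, so

$$
f_0(z)=1+\Lambda\prod_{i\in\widehat Q}\frac1{1+\tau_iz},\qquad0\le\Lambda\le(Cg)^N. \tag{14}
$$

Suppose that $\tau_{i_*}\ge4NR\,(Cg)^N$, and let $\Re z\ge0$.

- If $|z|\le1/(2NR)$, the factors with $i\ne i_*$ contribute a total phase of at most $1/2$. The second term in (14) then has argument at most $\pi/2+1/2$ in absolute value, so $|f_0|\ge\cos(1/2)>1/2$.
- If $|z|\ge1/(2NR)$, the second term has modulus at most $\Lambda/(\tau_{i_*}|z|)\le1/2$.

Thus $|f_0|\ge1/2$ on the closed right half-plane. This is the dominant-pole compensation familiar from feedback amplifiers [19].

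For hard $\sigma$, a constant $g$ gives $B=B_0$. All $|\mathcal Q|\ge2^{cN}$ equilibria are then stable, which proves (a).

For general $\sigma$, take $g=\lceil64dN\log N\rceil$. The rows of the matrices defining $f$ and $f_0$ have $\ell^1$-norm at most $N^2$. By (12), corresponding rows differ by at most $CN^{-4N}$ in this norm. Replacing one row at a time and applying Hadamard's inequality gives $|f-f_0|\le CN^{1-2N}<1/2$. This proves (b). ∎

### F. A hierarchy of timescales: proof of Theorem 3

If $g$ is constant and $\sigma$ is not hard, the small gains of the idle wires are amplified along the route, and the preceding argument fails. We use the signs $\eta_v$ instead. Fix a large constant $g$ and put $\gamma_v=\beta_v-\eta_vm_v$. Equations (10) read $\Theta^\eta(s)=\gamma$, where

$$
\Theta^\eta_v(s)=s_v+\eta_v(F_v-m_v),\qquad K^\eta(s):=D\Theta^\eta(s)=I+\mathrm{diag}(\eta)\,\frac{\partial F}{\partial s}.
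$$

By (13), $\Theta^\eta$ maps every box into $[-1,2]^V$. Order the hubs arbitrarily. Call $s$ *good for $\eta$* if all leading principal minors $D_1,\dots,D_n$ of $K^\eta(s)$ are at least $1$.

*Step 1: Every point is good for some signs.* Put $D_0=1$. By linearity in row $m$, we have $D_m=D_{m-1}+\eta_mX_m$, where $X_m$ depends only on $s$ and $\eta_1,\dots,\eta_{m-1}$. Choosing successively $\eta_mX_m\ge0$ makes the minors nondecreasing.

*Step 2: There are many good solutions on average.* Consider row $v$ of $K^\eta$ on $\Omega_Q$. Its entry in the column of the predecessor of $v$ has modulus at least $(1-\kappa)r'_{e^-(v)}$. The moduli of its other entries sum to at most $1+8dg\ell_g\le2$.

After a permutation of columns, $K^\eta$ is thus diagonally dominant. Ostrowski's inequality for such matrices, $|\det K|\ge\prod_i\big(|K_{ii}|-\sum_{j\ne i}|K_{ij}|\big)$, gives $|\det K^\eta|\ge\prod_v\frac12r'_{e^-(v)}$ for every $\eta$. The integral of this product over $\Omega_Q$ is $(3/8)^n$.

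Let $\mathcal N^*(\eta,\gamma)$ count the solutions of $\Theta^\eta(s)=\gamma$ in $\bigcup_Q\Omega_Q$ that are good for $\eta$. Step 1 and the area formula (4) give

$$
\frac1{2^n3^n}\sum_\eta\int_{[-1,2]^V}\mathcal N^*(\eta,\gamma)\,d\gamma\ \ge\ \frac{|\mathcal Q|}{16^n}\ \ge\ \frac{2^n}4. \tag{15}
$$

This holds for all values of the offsets entering $F$ and $P$.

Now draw a design at random. Take $\eta$ uniform. Independently, take each $\varepsilon(\beta^0_v-\eta_vm_v)$ uniform among the midpoints of the partition of $[-\varepsilon,2\varepsilon]$ into intervals of length $8\delta$. These points lie on the grid. By (11), $\gamma$ is then uniform on $[-1,2]^V$, and independent of $\eta$ and of the offsets entering $F$ and $P$. By (15), some design has $\mathbb E_\xi\mathcal N^*\ge2^n/4$.

*Step 3: One choice of timescales stabilizes every good solution.* This is a quantitative form of the Fisher–Fuller argument [15]. Number the neurons by listing the non-centers in a topological order, followed by the centers in the order of their hubs.

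The block of $I-W\mathcal H$ on the non-centers is triangular with unit diagonal. By the chain rule, its Schur complement is $K^\eta$. At a good solution, all leading principal minors of $I-W\mathcal H$ are therefore at least $1$. The rows have bounded $\ell^1$-norm, so all principal minors have modulus at most $C_1^N$ for a constant $C_1\ge1$.

Set $\tau_i=\varrho^{\,i-1}$ with $\varrho=(4C_1)^{2N}$. Expanding in principal minors,

$$
\det(zI-J)=\sum_{j=0}^Na_j\,\varrho^{-j(j-1)/2}z^{N-j},
$$

where $a_j$ differs from the $j$th leading minor by at most $(2C_1)^N/\varrho\le1/2$. Hence $1/2\le a_j\le2C_1^N$.

Evaluate this polynomial at $z=-\varrho^{1/2-m}$, for $m=0,\dots,N$. Up to a common positive factor, the $j$th term is $(-1)^{N-j}a_j\varrho^{-(j-m)^2/2}$. For large $N$ we have $\varrho^{1/2}>4NC_1^N$, so the term $j=m$ outweighs all the others together. The signs at these $N+1$ points alternate, and all $N$ eigenvalues of $J$ are real and negative.

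Thus $\mathcal C(\tau)\ge n-2\ge cN$, with $\max_i\tau_i\le e^{CN^2}$. ∎

## V. Discussion and outlook

For bounded weights trained to finite precision, the capacity of a sparse random core depends on its timescales even at the level of orders of magnitude. It is of order $N/\log N$ when they are comparable, and can be of order $N$ when they are widely separated. The quantity linking the two regimes is the determinant of $I-W\mathcal H$. By (5) and Lemma 2, exponentially many attractors on average require exponentially large determinants. By Lemma 1, a stable equilibrium can have such a determinant only if the total slowness is extensive.

This is compatible with the spectral edge of [3]. That theory assumes independent weights, gains and timescales, and sees the timescales through their limiting distribution. In Theorem 2 the gains are strongly correlated along a route, and the single slow neuron leaves no trace in the limiting distribution.

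The extensive constructions show what is possible in principle. Their constants are very large, and they say nothing quantitative about the 200-neuron networks of [2]. We also give no estimate of basins of attraction. The loop gain in (14) can be exponentially large, so we expect these memories to be very sensitive to noise that varies in time.

Several questions remain open. For the logistic activation with bounded weights, we do not know whether an extensive capacity is possible for typical offsets, or with inhibition alone. The range $e^{O(N^2)}$ in Theorem 3 is probably far from optimal. Finally, (3) leaves room for an extensive capacity once a positive fraction of the neurons have timescales of order $\log N$. Whether so modest a heterogeneity suffices is the question closest to the trained networks of [2,3].

## Appendix A: Short cycles and the spectral radius

We prove (7). Consider a walk of length $m\le\log N$ in the complete digraph with loops. Call a step *fresh* if it reaches a new vertex, *surplus* if it uses a new edge to reach an old vertex, and *repeated* otherwise.

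With $f$ fresh and $z$ surplus steps, the walk has $f+1$ vertices and $f+z\le m$ edges. All its vertices except possibly the last have an outgoing edge, so none has more than $z+1$. Each step can therefore be described by one of $z+3$ symbols, together with one of at most $m$ targets for each surplus step.

There are at most $N^{f+1}$ ways to label the vertices, and the edges are present with probability $(k/N)^{f+z}$. The expected number of walks with $z$ surplus steps is thus at most

$$
(z+3)^m\,m^z\,k^m\,N^{1-z}.
$$

The ratio of consecutive terms in $z$ is at most $e^{m/3}m/N\le1/2$. Closed walks have $z\ge1$. Hence

$$
\mathbb E\sum_{i,j}(A^m)_{ij}\le2N(3k)^m,\qquad\mathbb E\operatorname{Tr}A^m\le2m(4k)^m.
$$

For $m=\lfloor\log N\rfloor$, Markov's inequality gives whp $\rho(A)^m\le\sum_{i,j}(A^m)_{ij}\le N^2(3k)^m$. So $\rho(A)\le24k$ for large $N$. Summing the second bound over $m\le m_1$ gives at most $2m_1^2N^{1/4}=o(N^{1/3})$, which proves the rest of (7).

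## Appendix B: Hubs and cycles in the random wiring

### 1. Proof of Lemma 3

We use the following fact [20, Theorem 3]: for fixed $k_1>1$, there is $\alpha\in(0,1/2]$ such that $D(N,k_1/N)$ whp contains a directed path on at least $\alpha N$ vertices.

Couple $G$ so that it contains the union of independent random digraphs $G_1$ and $G_2$, with edge probabilities $(k+1)/(2N)$ and $(k-1)/(2N)$. Cut a long path of $G_1$ into $n_0=\lfloor\alpha N/(4q+1)\rfloor$ hubs. For $q\ge25$ and large $N$, there are at least $\alpha N/5$ exits and as many entrances.

At least $N/2$ neurons lie outside the hubs. Independently, each of them receives a $G_2$-synapse from an exit and sends one to an entrance with probability at least

$$
p_0=\big(1-e^{-(k-1)\alpha/10}\big)^2,
$$

which does not depend on $q$. Whp at least $p_0N/4$ neurons do so. For each of them choose one such incoming and one such outgoing synapse uniformly. By symmetry, the resulting wires join independent uniform ordered pairs of hubs.

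Choose $q$ so that $2dn_0\le p_0N/8$. Take a Poisson number of independent uniform pairs, with mean $2dn_0$. Whp the wires suffice to supply them. Each ordered pair of hubs then occurs independently, with probability $1-e^{-2d/n_0}\ge d/n_0$. Discarding loops and repetitions, and thinning, gives $\Gamma$. ∎

### 2. Proof of Lemma 4

*Step 1: Large sets are joined.* Let $a=\lceil n_0/25\rceil$. The probability that some two disjoint sets of size $a$ have no edge from the first to the second is at most

$$
\binom{n_0}a^2e^{-256a^2/n_0}\le\big[(25e)^2e^{-256/25}\big]^a\to0.
$$

Assume that no such pair of sets exists, and let $|U|\ge n_0/2$. For large $n_0$ we have $|U|-6a\ge n_0/4\ge a$.

*Step 2: A long odd cycle.* We follow the depth-first search argument of [20,21]. Run the search inside $U$ until the finished and unvisited sets have equal size. No edge leads from the former to the latter, so both have fewer than $a$ vertices. The stack is therefore a directed path on more than $|U|-2a$ vertices.

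By Step 1, some edge leads from an odd position among its last $2a$ vertices to an odd position among its first $2a$. This edge closes an odd cycle of length at least $|U|-6a\ge n_0/4$.

*Step 3: A short cycle.* We use the standard ball-growing argument. Let $r=\lceil\log_2n_0\rceil$, and suppose that $U$ contains no cycle of length at most $2r+1$. Start with empty sets $X^+,X^-$ and with $U$ as the current set.

Pick a vertex of the current set, and consider its out-ball and in-ball of radius $r$ within that set. They meet only at that vertex, and no edge leads from the first to the second. By Step 1, one of them has at most $a$ vertices.

Let $B_j$ be the balls in that direction. Since $2^r\ge n_0$, there is $j<r$ with $|B_{j+1}|\le2|B_j|$. Delete $B_{j+1}$ from the current set. Add $B_j$ to $X^+$ if it is an out-ball, and to $X^-$ otherwise. Repeat until $X^+$ or $X^-$ has at least $a$ vertices.

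Throughout, $|X^+|+|X^-|\le3a$. So at most $6a$ vertices are deleted, and at least $a$ remain. By construction, no edge leads from $X^+$ to the remaining vertices, or from those to $X^-$. This contradicts Step 1. ∎
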